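\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathbb G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\pf}[1]{\medskip{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}\medskip}

\title{\LARGE\bf Asymptotically Fastest Average Consensus\\ over Sparse Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian consensus computes the average only on a balanced graph. This paper asks how large the algebraic connectivity of a balanced simple directed graph with $n$ vertices and $dn$ arcs can be, for a fixed integer $d\ge2$. Without balance, the value $d$ is attainable for all large $n$. With balance, the answer depends on the prime factors of $n$. As the largest divisor of $n$ coprime to $d$ tends to infinity, the maximum tends to $d-c_d$ for an explicit constant $c_d\in(\frac12,1)$, and regular graphs attain this limit. Along the same $n$, and for $d\ge3$, the best convergence factor of discrete-time equal-neighbor averaging on $d$-regular directed graphs tends to the golden ratio divided by $d+1$. Both results follow from one criterion involving a conformal radius.
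\end{abstract}

\section{Introduction}

Consider $n$ agents, each holding a real number $x_i(t)$, that communicate over a simple directed graph $\G$. We draw an arc $i\to j$ when agent $i$ listens to agent $j$, and then call $j$ a successor of $i$ and $i$ a predecessor of $j$. Let $A$ be the $0$--$1$ matrix with $A_{ij}=1$ exactly when $i\to j$. Its $i$th row sum $d_i$ is the degree of $i$, and $L={\rm diag}(d_i)-A$ is the Laplacian matrix.\footnote{Arcs point the other way in \cite{LGL}, but the matrix $L$ is the same.} List the eigenvalues of $L$ as $\lambda_1=0,\lambda_2,\ldots,\lambda_n$ by increasing real part. The algebraic connectivity $a(\G)=\re\lambda_2$ is the asymptotic rate at which $\dot x=-Lx$ approaches consensus.

Lu, Gamarra and Liu \cite{LGL} asked for the largest $a(\G)$ among graphs with $n$ vertices and $m$ arcs. They proved $a(\G)\le\frac m{n-1}$ and constructed graphs with $a(\G)=\lfloor\frac m{n-1}\rfloor$; see also \cite{LUL}. When $m=dn$ and $n>d+1$, this value is $d$. In the graph of \cite{LGL}, however, only $d+1$ agents are ever listened to, so all other initial values are forgotten. Distributed estimation and optimization typically need the average of all initial values. A process with $a(\G)>0$ always converges to that average exactly when $\G$ is \emph{balanced}, meaning that each vertex has as many predecessors as successors \cite{OSM}. A balanced graph with all degrees equal to $d$ is \emph{$d$-regular}.

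Balance costs nothing for certain $n$. Kautz graphs are $d$-regular with $n=(d+1)d^{h-1}$ and $a(\G)=d$, and de Bruijn graphs are optimal for discrete-time averaging when $n$ is a power of the degree \cite{DCZ}. For general $n$, the strongest construction we know is that of Feng and Li \cite{FL}; see \cite[Section 3.4]{Par}. For $n$ coprime to $d$, it gives $d$-regular graphs, self-arcs allowed, whose nontrivial adjacency eigenvalues have modulus at most $1$. This guarantees $a(\G)\ge d-1$. Random regular graphs guarantee $d-\sqrt d-o(1)$ with high probability \cite{Coste}.

In the opposite direction, undirected regular graphs obey the Alon--Boppana bound $a(\G)\le d-2\sqrt{d-1}+o(1)$ \cite{Nilli}. Directed analogues, for the modulus of the second eigenvalue, are known for almost-normal families \cite{Par} and for random graphs \cite{BZ}. Both papers point out that de Bruijn graphs rule out such a bound for all directed graphs.

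This paper shows that a sharp bound on algebraic connectivity holds for all balanced graphs with $dn$ arcs once a very thin set of orders $n$ is excluded. The limiting optimum lies strictly between $d-1$ and $d-\frac12$, and regular graphs of every large order approach it. For regular graphs of degree at least three and the same orders, we also solve asymptotically the discrete-time problem proposed in the conclusion of \cite{LGL}.

\section{Optimal Balanced Graphs}

All graphs below are simple and directed, and $d\ge2$ is a fixed integer. We write $x_+=\max\{x,0\}$, and $\hat n$ for the largest divisor of $n$ coprime to $d$. The condition $\hat n\to\infty$ holds along the primes, and it excludes very few integers: for fixed $C$, only polylogarithmically many $n\le X$ have $\hat n\le C$.

Let $c_d=d\sin\theta$, where $\theta$ is the unique solution in $(0,\arcsin\frac1d)$ of
\begin{equation}\label{eq:cd}
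d(\pi+2\theta)\sin\frac{4\pi\theta}{\pi+2\theta}=2\pi\cos\theta .
\end{equation}
Numerically, $c_2\approx0.554$, $c_3\approx0.524$ and $c_4\approx0.514$. Expanding \eqref{eq:cd} gives $c_d=\frac12+\frac1{4d^2}+O(d^{-3})$.

\medskip
\begin{theorem}\label{th:cont}
Let $d\ge2$ and $\varepsilon>0$.

(i) For every sufficiently large $n$, some $d$-regular graph with $n$ vertices has $a(\G)\ge d-c_d-\varepsilon$.

(ii) There is $C=C(d,\varepsilon)$ such that every balanced graph with $n$ vertices, $m$ arcs and $a(\G)\ge d-c_d+\varepsilon$ satisfies
\begin{equation}\label{eq:obs}
\log\hat n\le C\big(1+(m-dn)_+\big).
\end{equation}
In particular, the maximal algebraic connectivity of balanced graphs with $n$ vertices and $dn$ arcs tends to $d-c_d$ as $\hat n\to\infty$. The same holds for $d$-regular graphs.
\end{theorem}
\medskip

For example, with two arcs per agent, $3\cdot2^k$ agents can average at rate $2$, while the best rate for $3\cdot2^k+1$ agents tends to about $1.446$.

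In discrete time, equal-neighbor averaging on a $d$-regular graph is $x(t+1)=\frac1{d+1}(I+A)x(t)$. Its convergence factor is $\max_{i\ge2}|1-\frac{\lambda_i}{d+1}|$. Kautz graphs give $\frac1{d+1}$, and the eigenvalue bound of Feng and Li gives $\frac2{d+1}$.

\medskip
\begin{theorem}\label{th:disc}
Let $d\ge3$. As $\hat n\to\infty$, the minimal convergence factor of $d$-regular graphs with $n$ vertices tends to $\frac{1+\sqrt5}{2(d+1)}$.
\end{theorem}
\medskip

Both theorems are instances of a statement about the location of the whole spectrum. Call an open convex set $\Omega\subset\mathbb C$ \emph{admissible} if it is symmetric about the real axis, contains $-1$ and $0$, and lies in a half-plane $\re z\le c$ with $c<1$. A graph \emph{fits} $\Omega$ if $d-\lambda_i\in\Omega$ for all $i\ge2$. Put $\Omega_d=\Omega\cap\{|z|<d\}$. The conformal radius $R(U)$ of a simply connected domain $U\ne\mathbb C$ containing $0$ is $|f'(0)|$, where $f$ maps the unit disk conformally onto $U$ and $f(0)=0$.

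\medskip
\begin{theorem}\label{th:main}
Let $d\ge2$ and let $\Omega$ be admissible.

(i) If $R(\Omega_d)>1$, then for every sufficiently large $n$ some $d$-regular graph with $n$ vertices fits $\Omega$.

(ii) If $R(\Omega_d)<1$, then every balanced graph that fits $\Omega$ satisfies \eqref{eq:obs}, with $C=C(d,\Omega)$.
\end{theorem}
\medskip

Part (ii) is proved in this section and part (i) in the next. We first deduce the two preceding theorems.

\pf{Theorem \ref{th:cont}}
Take $\Omega=\{\re z<c\}$ with $c=d\sin\theta\in(0,1)$. Then $\Omega_d$ is a circular segment with corners $p=c+{\rm i}d\cos\theta$ and $\bar p$. The map $z\mapsto(z-p)/(z-\bar p)$ takes it to a sector of opening $\omega=\frac\pi2+\theta$. The origin goes to a point of modulus $1$ at angle $2\theta$ from a side, and the derivative at the origin has modulus $2\cos\theta/d$. Opening the sector to a half-plane by the power $\pi/\omega$ gives
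\[
R(\Omega_d)=\frac d{2\cos\theta}\cdot\frac{2\omega}\pi\sin\frac{2\pi\theta}\omega .
\]
Hence $R(\Omega_d)=1$ is equation \eqref{eq:cd}. By the Schwarz lemma, this radius increases strictly with $c$. It is less than $R(\Omega)=2c$, and it exceeds $1$ at $c=1$, where the segment strictly contains the unit disk. So $c_d$ is well defined and lies in $(\frac12,1)$. Now apply Theorem \ref{th:main} with $c$ slightly above and slightly below $c_d$.
\done

\pf{Theorem \ref{th:disc}}
The convergence factor is below $\frac s{d+1}$ exactly when the graph fits $\Omega=\{|z+1|<s\}$. For $1<s<2$ and $d\ge3$, this disk is admissible and equals $\Omega_d$. Its conformal radius is $s-1/s$, which crosses $1$ at $s=\frac{1+\sqrt5}2$. Apply Theorem \ref{th:main}.
\done

The loss of $c_d$ is special to integer arc budgets. By \eqref{eq:obs}, reducing it by a fixed amount takes at least a constant times $\log\hat n$ extra arcs when $\hat n$ is large. The following result, proved in the next section, shows that any linear number of extra arcs removes it.

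\medskip
\begin{theorem}\label{th:frac}
Let $\alpha>2$ be a fixed noninteger. As $n\to\infty$, the maximal algebraic connectivity of balanced graphs with $n$ vertices and at most $\alpha n$ arcs tends to $\lfloor\alpha\rfloor$.
\end{theorem}
\medskip

Theorem \ref{th:main} rests on three standard facts about logarithmic capacity \cite[Chapter 5]{Ran}. Here $\|\cdot\|_K$ is the supremum norm on a compact set $K$.

(C1) For a bounded simply connected domain $U\ni0$, the compact set $K(U)=\{0\}\cup\{1/z:z\notin U\}$ has capacity $1/R(U)$.

(C2) The least norm on $K$ of a monic polynomial of degree $N$ is at least $(\cp K)^N$, and its $N$th root tends to $\cp K$.

(C3) Capacity is continuous along decreasing sequences of compact sets.

\smallskip
Let $\G$ be a balanced graph that fits an admissible $\Omega\subset\{\re z\le c\}$, $c<1$. Put $M=dI-L$ and $\Delta=(m-dn)_+$. The spectrum of $M$ consists of the simple eigenvalue $d$, some zeros, and nonzero numbers $z_1,\ldots,z_N\in\Omega$. The polynomial
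\[
H(y)=\frac{\det(I-yM)}{1-dy}=\prod_{i=1}^N(1-z_iy)
\]
has integer coefficients, since the Taylor series of $1/(1-dy)$ does. For $t\ge0$,
\begin{equation}\label{eq:tr}
\begin{split}
\tr e^{tM}-n&=e^{dt}-1+\textstyle\sum_i(e^{tz_i}-1)\\
&\le e^{dt}+Ne^{ct}.
\end{split}
\end{equation}
Obtain $M_0$ from $M$ by setting to zero the rows and columns of all vertices of degree greater than $d$. It is a nonnegative integer matrix with row and column sums at most $d$. Let $\sigma$ be the sum of the absolute values of the entries of $M-M_0$.

\medskip
\begin{lemma}\label{lm:basic}
For every $t\ge1$,
\begin{gather}
\sigma\le(2d+3)\Big(\Delta+\frac{\Delta+e^{dt}+Ne^{ct}}{e^t-2}\Big),\label{eq:sigma}\\
\textstyle\sum_i(|z_i|-d)_+\le\sigma,\label{eq:tail}\\
\log\hat n\le N\log(2d)+\sigma.\label{eq:div}
\end{gather}
\end{lemma}

\pf{Lemma \ref{lm:basic}}
Let $k_\pm=\sum_i(\pm M_{ii})_+$, so that $k_-\le k_++\Delta$. A vertex of degree $d+j$, $j\ge1$, contributes at most $2(d+j)+j$ to $\sigma$. Hence $\sigma\le(2d+3)k_-$. The off-diagonal entries of $M$ are nonnegative, so $[e^{tM}]_{ii}\ge e^{tM_{ii}}$. As each $M_{ii}$ is an integer,
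\[
\tr e^{tM}-n\ge k_+(e^t-1)-k_-\ge k_+(e^t-2)-\Delta .
\]
Together with \eqref{eq:tr}, this proves \eqref{eq:sigma}.

Schur triangularization gives orthonormal vectors $u_i$ with $z_i=u_i^*Mu_i$. We have $|u_i^*M_0u_i|\le\|M_0\|_2\le d$. Also $\sum_i|u_i(j)u_i(k)|\le1$ for all $j,k$, so $\sum_i|u_i^*(M-M_0)u_i|\le\sigma$. This proves \eqref{eq:tail}.

Since $L$ has zero row and column sums, all its cofactors are equal. Therefore $n$ divides
\[
\lambda_2\cdots\lambda_n=d^{\,n-1-N}\textstyle\prod_i(d-z_i).
\]
Thus $\hat n$ divides the nonzero integer $\prod_i(d-z_i)=d^NH(1/d)$. Finally, $|d-z_i|\le2d\exp((|z_i|-d)_+)$, which proves \eqref{eq:div}.
\done

The next lemma uses the fact that a closed walk can be repeated, in the spirit of the Drinfeld--Vl\u adu\c t bound \cite{DV}.

\medskip
\begin{lemma}\label{lm:mom}
Along any sequence of balanced graphs that fit $\Omega$ and have $N/(1+\Delta)\to\infty$, we have $\sigma=o(N)$ and $\frac1N\sum_ie^{tz_i}\to1$ for every $t\ge0$.
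\end{lemma}

\pf{Lemma \ref{lm:mom}}
Divide \eqref{eq:sigma} by $N$, pass to the limit, and then let $t\to\infty$. Since $c<1$, this gives $\sigma=o(N)$. Next,
\[
\tr(e^{tM}-e^{tM_0})=\int_0^t\tr\big((M-M_0)e^{(t-s)M_0}e^{sM}\big)\,ds .
\]
The entries of $e^{(t-s)M_0}e^{sM}$ lie in $[0,e^{dt}]$, so the integral has modulus at most $te^{dt}\sigma$. By \eqref{eq:tr}, for fixed $t$,
\[
S(t):=\sum_{j\ge1}\frac{t^j}{j!}\,\frac{\tr M_0^j}N=\frac1N\sum_ie^{tz_i}-1+o(1).
\]
In particular, $\limsup S(t)\le e^{ct}$. Because $M_0$ is a nonnegative integer matrix, $\tr M_0^{jk}\ge\tr M_0^j\ge0$ for $j,k\ge1$. Hence
\[
\limsup\frac{\tr M_0^j}N\le e^{ct}\Big/\sum_{k\ge1}\frac{t^{jk}}{(jk)!}.
\]
The last sum is asymptotic to $e^t/j$ as $t\to\infty$. So $\tr M_0^j=o(N)$ for each $j\ge1$. The terms of $S(t)$ with $j>J$ add up to at most $2^{-J}S(2t)$. Therefore $S(t)\to0$.
\done

\pf{Theorem \ref{th:main}(ii)}
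By \eqref{eq:div}, and \eqref{eq:sigma} with $t=1$, it suffices to show $N=O(1+\Delta)$. Suppose that this fails, and take a sequence as in Lemma \ref{lm:mom}.

Let $z_i'$ be the point of $\{|z|\le d\}$ nearest to $z_i$. By convexity, $z_i'\in\overline{\Omega_d}$, and \eqref{eq:tail} gives $\sum_i|z_i-z_i'|=o(N)$. Along a subsequence, the empirical distribution of the $z_i'$ converges weakly to a probability measure $\mu$ on $\overline{\Omega_d}$. The function $e^{tz}$ is Lipschitz on $\re z\le c$, so Lemma \ref{lm:mom} gives $\int e^{tz}d\mu=1$ for all $t\ge0$. Hence $\int z^jd\mu=0$ for all $j\ge1$.

The function $y\mapsto\int\log|1-zy|\,d\mu(z)$ therefore vanishes near $0$. It is harmonic on the connected open set $\{0\}\cup\{1/z:z\notin\overline{\Omega_d}\}$, so it vanishes on that whole set. Choose $s>1$ with $sR(\Omega_d)<1$. The set contains $K=K(s\Omega_d)$, and $\cp K>1$ by (C1).

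On the compact set $\overline{\Omega_d}\times K$, the function $1-zy$ has no zero. Thus $\frac1N\sum_i\log|1-z_i'y|\to0$ uniformly on $K$, and
\[
\log|1-z_iy|\le\log|1-z_i'y|+O(|z_i-z_i'|)
\]
there. It follows that $\|H\|_K\le e^{o(N)}$. But $H$ has degree $N$ and a nonzero integer leading coefficient, so $\|H\|_K\ge(\cp K)^N$ by (C2). This is a contradiction.
\done

\section{Regular Directed Graphs}

We now construct the graphs of Theorem \ref{th:main}(i). The nonzero spectra of primitive nonnegative matrices are characterized in \cite{BH,KOR}, and we borrow the use of polynomial matrices from \cite{KOR}. Those theorems leave the order of the matrix free, whereas here it must be exactly $n$. Our plan is to rewire a fixed Kautz graph until its integer left eigenvector has sum $n$, and then to split each vertex into as many copies as its eigenvector entry.

The splitting step adapts the state splitting argument of symbolic dynamics \cite{Mar,ACH}.

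\medskip
\begin{lemma}\label{lm:split}
Let a strongly connected graph have Laplacian $L$, and let $w$ be a row vector of positive integers with greatest common divisor $1$ and $wL=0$. Suppose $d_i=d$ whenever $w_i>1$. Then there is a balanced graph with $w\1$ vertices, consisting of $w_i$ vertices of degree $d_i$ for each $i$, for which $dI-L$ has the same nonzero eigenvalues and multiplicities.
\end{lemma}

\pf{Lemma \ref{lm:split}}
The equation $wL=0$ says that the predecessors of $j$ have total weight $d_jw_j$. If all weights are $1$, the graph is balanced. Otherwise the weights are not all equal, and some vertex $u$ of maximal weight has a lighter predecessor. Then $u$ has more than $d$ predecessors. Choose $d$ of them, including a lighter one. Among any $d$ integers, some nonempty subset has sum divisible by $d$. So a set $X$ of predecessors has weight $dw'$ for an integer $0<w'<w_u$.

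Replace $u$ by vertices $u',u''$ of weights $w'$ and $w_u-w'$, each with the successors of $u$. Send the arcs from $X$ to $u'$, and the other arcs into $u$ to $u''$. The new graph is simple and satisfies all the hypotheses. In its matrix $dI-L$, rows $u'$ and $u''$ are equal. Subtracting row $u'$ from row $u''$ and adding column $u''$ to column $u'$ is a similarity, and it shows that the spectrum has only gained a zero. The total weight is unchanged, so repeating the step eventually makes all weights $1$.
\done

For $h\ge3$, the Kautz graph has as its vertex set $V$ the words $u_1\cdots u_h$ over $\{0,\ldots,d\}$ with no two consecutive letters equal. Its arcs are $u_1\cdots u_h\to u_2\cdots u_hu_{h+1}$. It is $d$-regular with $\nu=(d+1)d^{h-1}$ vertices. Let $B$ be its adjacency matrix. Any two vertices are joined by exactly one walk of length $h-1$ or $h$, so $B^{h-1}+B^h=\1\1^\top$. Since also $\tr B=0$, we obtain $\det(I-yB)=(1-dy)(1+y)^d$ and
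\begin{equation}\label{eq:res}
\begin{split}
(1+y)(I-yB)^{-1}={}&I+\sum_{j=1}^{h-1}y^j(B^j+B^{j-1})\\
&+\frac{y^h}{1-dy}\1\1^\top .
\end{split}
\end{equation}
We write $e_u$ for the coordinate column vector of a vertex $u$.

\pf{Theorem \ref{th:frac}}
Let $d=\lfloor\alpha\rfloor$ and $\gamma=1-\frac\alpha{d+1}$. At least $\gamma n$ vertices have degree at most $d$, so
\[
\gamma ne^{-dt}\le\tr e^{-tL}\le1+ne^{-a(\G)t}.
\]
Choosing $t$ to make the left side $2$ gives $a(\G)\le d+o(1)$.

For the construction, fix a Kautz graph with $d/\nu<\alpha-d$, and a vertex $v$ with predecessors $u_1,\ldots,u_d$. Write $n=\nu x+d+f$ with $1\le f\le\nu$. Replace $v$ by $x$ copies with the same successors. Add relays $r_1,\ldots,r_d$, replace $u_i\to v$ by $u_i\to r_i$, and draw an arc from each relay to each copy. Add $f$ further vertices, each joined to all relays in both directions. Give weight $x$ to the $\nu-1$ old vertices and weight $1$ to all others. Lemma \ref{lm:split} yields a balanced graph with $n$ vertices and at most $dn+d(x+f)$ arcs, which is at most $\alpha n$ for large $n$.

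In $dI-L$, the copies have equal rows, and so do the $f$ further vertices. Merging each of these classes gives a matrix $M'$ of order $\nu+d+1$ with the same nonzero spectrum. Only its relay rows depend on $n$, and they equal $x(e_v-e_{r_i})^\top+O(1)$. Adding the relay columns to column $v$ shows that $x^{-d}\det(zI-M')\to z\det(zI-B)$ coefficientwise. So one eigenvalue is $d$, and $\nu$ others tend to $0$ or $-1$. The remaining $d$ eigenvalues are $-x+o(x)$, as the limit of $M'/x$ shows. Hence $a(\G)\to d$.
\done

For the rewiring step, fix $r\in(\frac1d,1)$, put $\D=\{|y|\le r\}$, and fix $h\ge3$ with $(d^h-d)/(d+1)>r^{-h}$. Call the Kautz vertices $s_1=0101\cdots$ and $s_2=1010\cdots$ \emph{anchors}. The next lemma allows polynomial perturbations of either sign in their two rows.

\medskip
\begin{lemma}\label{lm:wire}
There is $\delta\in(0,1)$ such that the following holds for all large $N$. Let $P(y)$ be a $V\times V$ matrix of integer polynomials of degree at most $N$ and of modulus at most $\delta$ on $\D$. Suppose that $P$ vanishes outside the anchor rows, that $P\1=0$, and that
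\[
\chi(y)=\det\big(I-yB-yP(y)\big)
\]
has a simple zero at $1/d$. Let $\ell$ be an integer row vector with $\ell(B+P(1/d))=d\ell$, such that $\ell_{s_1}/d^N$ and $\ell_{s_2}/d^N$ are coprime positive integers. Then there is a $d$-regular graph with $\ell\1$ vertices for which $\det(I-yA)$ divides $\chi(y)$.
\end{lemma}

\pf{Lemma \ref{lm:wire}}
\emph{Step 1: a supply of walks.} The Kautz graph without its anchors is strongly connected. Indeed, join two of its words by the letters $202$, omitting a $2$ wherever the adjacent letter is at least $2$. No run of $h$ letters from $\{0,1\}$ appears. The closed walks $0202\cdots$ and $012012\cdots$ show that this graph is aperiodic. Counting long words with a $2$ in every $h$th place shows that its spectral radius $\beta$ satisfies $\beta^h\ge(d^h-d)/(d+1)$. Thus $r\beta>1$.

An \emph{excursion} is a walk of positive length that starts at an anchor and meets no anchor afterwards. By the Perron--Frobenius theorem, there are constants $\gamma>0$ and $\Gamma\ge1$ with two properties. For large $j$, at least $\gamma\beta^j$ excursions of length $j$ lead from any anchor to any non-anchor. An excursion of length $i$ extends to at most $\Gamma\beta^{j-i}$ excursions of length $j$.

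Take $j_1$ large, with $4\nu\Gamma\sum_{i\ge j_1}(r\beta)^{-i}<\gamma$. For $j=j_1,\ldots,N$ in turn, select $\lceil r^{-j}\rceil$ excursions of length $j$ from each anchor to each non-anchor, none extending an earlier selection. This is possible because the excluded and the required excursions together number at most $\sum_{i=j_1}^j4\nu r^{-i}\Gamma\beta^{j-i}<\gamma\beta^j$. Call the selected excursions \emph{leaves}. Let $\mathcal T$ be the set of their initial segments of positive length, including the leaves themselves.

\emph{Step 2: the graph.} Take the vertex set $V\cup\mathcal T$, regarding elements of $V$ as walks of length zero. If a vertex $\omega$ ends at $u$, then for each Kautz arc $u\to u'$ draw an arc from $\omega$ to the extended walk $\omega u'$ if that lies in $\mathcal T$, and to $u'\in V$ otherwise. All successors of a leaf lie in $V$.

Let $\delta<\min\{1/\nu,r^{j_1}\}$. By Cauchy's estimate, the coefficient of $y^j$ in an anchor row $s$ of $P$ has entries of modulus at most $\delta r^{-j}$. It therefore vanishes for $j<j_1$. For $j\ge j_1$, it is a sum of at most $r^{-j}/2$ vectors $(e_p-e_q)^\top$. Passing through a third vertex where necessary, write it as a sum of at most $r^{-j}$ such vectors in which $p$ and $q$ differ in their first $h-1$ letters. Then $p$ and $q$ have no common predecessor.

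Every $q$ has a non-anchor predecessor, since its $d$ predecessors share their last letter and the anchors do not. Assign to each term its own leaf $\omega$ of length $j$, leading from $s$ to such a predecessor of $q$. Replace the arc $\omega\to q$ by $\omega\to p$, and put $\pi_\omega=(e_p-e_q)^\top$. Put $\pi_\omega=0$ for all other $\omega\in\mathcal T$. The resulting graph is simple, and all its degrees are $d$. With $s(\omega)$ and $|\omega|$ denoting the start and length of $\omega$,
\begin{equation}\label{eq:P}
P(y)=\sum_{\omega\in\mathcal T}y^{|\omega|}e_{s(\omega)}\pi_\omega .
\end{equation}

\emph{Step 3: spectrum and weights.} Let $\tilde A$ be the adjacency matrix of this graph. For $x\in\mathbb R^V$, let $\Phi x$ be the vector whose entry at a walk is the entry of $x$ at its endpoint. The vectors $\Phi e_u$ ($u\in V$) and $e_\omega$ ($\omega\in\mathcal T$) form a basis of the integer lattice, and
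\[
\tilde A\Phi x=\Phi Bx+\sum_\omega(\pi_\omega x)e_\omega,\qquad\tilde Ae_\omega=e_{\omega^-}.
\]
Here $\omega^-$ is $\omega$ without its last step. When $|\omega|=1$, we have $e_{\omega^-}=\Phi e_{s(\omega)}$, because no excursion ends at an anchor. In this basis the $\mathcal T\times\mathcal T$ block is nilpotent. Eliminating it by a Schur complement and using \eqref{eq:P} gives $\det(I-y\tilde A)=\chi(y)$.

Define an integer row vector $w$ by $w\Phi=\ell$ and $we_\omega=\ell_{s(\omega)}d^{-|\omega|}$. The same two formulas and \eqref{eq:P} give $w\tilde A=dw$. Moreover $w\1=\ell\1$, and the leaves of length $N$ provide two coprime positive entries of $w$. Since $1$ is a simple eigenvalue of the stochastic matrix $\tilde A/d$, the vector $w$ is a positive multiple of its unique stationary distribution. The support of $w$ is thus strongly connected, and no arc leaves it. Apply Lemma \ref{lm:split} to the graph induced on this support.
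\done

It remains to find integer polynomials with prescribed values at $1/d$ and controlled zeros. In the next three lemmas, $K\supset\D$ is compact, symmetric about the real axis, and has $\cp K<1$. The first lemma and the rounding device in the second are classical \cite{Fek,FS,Fer}.

\medskip
\begin{lemma}\label{lm:F}
Some monic $F\in\Z[y]$ has $\|F\|_K<1$.
\end{lemma}

\pf{Lemma \ref{lm:F}}
By (C2) and symmetry, some real monic $T$ has $\|T\|_K<1$. The products $y^iT^j$, $i<\deg T$, give one monic polynomial $T_l$ of each degree $l$, and $\sum_{l\ge l_0}\|T_l\|_K<\frac13$ for some $l_0$. For each $l\ge l_0$, add to $T_l$ multiples of $T_{l-1},\ldots,T_{l_0}$, with coefficients in $[0,1)$, to make all coefficients in degrees $l_0$ and above integral. The fractional parts of the other coefficients form a polynomial in a fixed bounded set of dimension $l_0$. For two values of $l$, these fractional parts differ by less than $\frac13$ in norm. The difference of the two integer parts is the required $F$.
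\done

Fix $F$, and put $k=\deg F$, $\rho=\|F\|_K$ and $g_0=|d^kF(1/d)|$. As $F$ is monic, $g_0$ is a positive integer coprime to $d$. For $\zeta\in\Z[1/d]$, call a real polynomial $Y$ \emph{$(j,\zeta)$-integral} if $Y\equiv X\pmod{F^j}$ in $\mathbb R[y]$ for some $X\in\Z[y]$ with $X(1/d)=\zeta$. An integer polynomial $W$ is $(j,\zeta)$-integral whenever
\begin{equation}\label{eq:cong}
W(1/d)-\zeta\in g_0^j\,\Z[1/d],
\end{equation}
since the values at $1/d$ of $F^j\Z[y]$ fill $g_0^j\Z[1/d]$.

\medskip
\begin{lemma}\label{lm:round}
There is a constant $C_0$ with the following property. If $Y$ is $(j,\zeta)$-integral, $N\ge\max\{\deg Y,kj\}$ and $d^N\zeta\in\Z$, then some $Z\in\Z[y]$ of degree at most $N$ has $Z(1/d)=\zeta$ and
\[
\|Z-Y\|_K\le C_0\rho^j+\frac{|\zeta-Y(1/d)|}{|F(1/d)|^j}.
\]
\end{lemma}

\pf{Lemma \ref{lm:round}}
Put $Y_1=Y+(\zeta-Y(1/d))F^j/F(1/d)^j$ and $X_0=\zeta d^Ny^N$. Both take the value $\zeta$ at $1/d$, so $U=(Y_1-X_0)/(1-dy)$ is a polynomial of degree less than $N$. Since $1-dy$ and $F$ are coprime, $U$ is congruent modulo $F^j$ to the integer polynomial $(X-X_0)/(1-dy)$. Expand $U$ in the basis $y^iF^l$, $0\le i<k$, of $\Z[y]$. The coefficients with $l<j$ are integers. Round the others to the nearest integers to obtain $U_1$, and take $Z=X_0+(1-dy)U_1$. Summing a geometric series gives $\|Z-Y_1\|_K\le C_0\rho^j$.
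\done

With $Y=0$, this gives polynomials that are small on $K$, but their values at $1/d$ obey a congruence. Reaching every order $n$ requires one polynomial free of that restriction.

\medskip
\begin{lemma}\label{lm:free}
For each $\delta_1>0$ there are $C_1,\eta>0$ such that the following holds for all large $N$. If $d^N\xi\in\Z$ and $|\xi|\le\eta$, then some $H\in\Z[y]$ of degree at most $N$ satisfies $H(1/d)=1+1/d+\xi$, $\|H-1-y\|_{\D}\le\delta_1$, and $C_1^{-1}\le|H|\le C_1$ on $K$.
\end{lemma}

\pf{Lemma \ref{lm:free}}
Assume $\delta_1<1-r$. Choose $\tau\in(r,1)$ that is not the modulus of a root of $F$. For even $p$ and integers $b\in[\tau^{-p},2\tau^{-p}]$, put $W_b=1+y+by^p$. As $p\to\infty$, the function $1/W_b$ tends to $1/(1+y)$ near each root of $F$ of modulus below $\tau$, and to $0$ near the other roots. The convergence is uniform in $b$ and extends to derivatives. By Hermite interpolation, for large $p$ the polynomial $W_b$ has a real inverse $W_b^*$ modulo $F$, of degree less than $k$, whose coefficients are bounded independently of $p$ and $b$.

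We can therefore fix $j_0\ge1$, independently of $p$ and $b$, so that every product
\begin{equation}\label{eq:prod}
\prod_{j=j_0}^{J-1}\big(1+(1-dy)R_jW_b^*F^j\big)
\end{equation}
is within $\delta_1/9$ of $1$ on $K$, whenever each $R_j$ has degree less than $k$ and coefficients in $[0,1]$.

\emph{Step 1: finitely many starting polynomials.} Put
\[
\tilde W_b=W_b-bd^{-p}F^{j_0}/F(1/d)^{j_0},
\]
whose value at $1/d$ is $1+1/d$. As $1/d<r<\tau$, we may fix a large even $p$ with $\tau^{-p}>g_0^{j_0}$ and $\|\tilde W_b-1-y\|_{\D}<\delta_1/4$ for all $b$. Only finitely many $b$ remain.

Let $E$ be the union of $\D$ and the roots of $F$. Then $\tilde W_b$ has no zero on $E$. It is positive at the real points of $E$, since $W_b>0$ on $\mathbb R$ and $\delta_1<1-r$. So it has a holomorphic logarithm near $E$ that commutes with conjugation. With $\Pi=(1-dy)F^{j_0}$, write this logarithm as $\varphi_0+\Pi\varphi_1$, where $\varphi_0$ is a real polynomial and $\varphi_1$ is holomorphic near $E$.

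The complement of $E$ is connected, so by Runge's theorem a real polynomial $\varphi_2$ approximates $\varphi_1$ on $E$ as closely as we wish. The zero-free function $\exp(\varphi_0+\Pi\varphi_2)$ equals $\tilde W_b+\Pi\varphi_3$ with $\varphi_3$ entire. Truncating the Taylor series of $\varphi_3$ gives a real polynomial $Y_b\equiv\tilde W_b\pmod\Pi$ that has no zero on $K$ and satisfies $\|Y_b-1-y\|_{\D}<\delta_1/3$.

\emph{Step 2: raising the order of integrality.} Given $\xi$, put $\zeta=1+1/d+\xi$. The values of $b$ cover all residues modulo $g_0^{j_0}$, so one of them has $bd^{-p}-\xi\in g_0^{j_0}\Z[1/d]$. By \eqref{eq:cong}, $W_b$ is $(j_0,\zeta)$-integral, and hence so is $Y_b$.

Suppose $Y\equiv W_b\pmod F$ is $(j,\zeta)$-integral for some $j\ge j_0$, with $X$ as in the definition. Since $1-dy$ is invertible modulo $F$ in $\mathbb R[y]$, we can write
\[
Y\equiv X+(1-dy)F^j(S-R_j)\pmod{F^{j+1}},
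\]
where $S\in\Z[y]$ and $R_j$ is as in \eqref{eq:prod}. Multiplying $Y$ by the factor of \eqref{eq:prod} with index $j$ makes it congruent to $X+(1-dy)F^jS$, hence $(j+1,\zeta)$-integral. Its value at $1/d$ and its residue modulo $F$ do not change.

Starting from $Y_b$, we obtain for every $J>j_0$ a $(J,\zeta)$-integral $Y$ with $Y(1/d)=1+1/d$ and $\|Y-1-y\|_{\D}\le2\delta_1/3$. On $K$, $|Y|$ lies between two positive constants independent of $J$ and $\xi$. The degree of $Y$ is bounded in terms of $J$, independently of $\xi$.

\emph{Step 3: rounding.} Apply Lemma \ref{lm:round} to $Y$. Choosing $J$ large and then $\eta$ small makes the error less than both $\delta_1/3$ and half the lower bound for $|Y|$. The resulting polynomial is the required $H$.
\done

All the ingredients of the construction are now available.

\pf{Theorem \ref{th:main}(i)}
By (C1), $K(\Omega_d)$ has capacity less than $1$. It contains $\{|y|\le1/d\}$. By (C3), we can choose $r\in(\frac1d,1)$ so that $K=K(\Omega_d)\cup\D$ also has capacity less than $1$. Note that $-1\notin K$. Take the Kautz graph and the constant $\delta$ of Lemma \ref{lm:wire}.

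\emph{Step 1: the determinant.} Let $v\in V$ end in the letter $2$, and put
\[
\psi_1=e_v^\top(dI-B),\qquad\psi_2=e_{s_2}^\top(dI-B).
\]
For a $2\times2$ matrix $Q$ of integer polynomials, let $P=\sum_{i,j}Q_{ij}e_{s_i}\psi_j$. Then $P\1=0$, and
\begin{equation}\label{eq:chi}
\chi(y)=(1-dy)(1+y)^d\det(I-QT),
\end{equation}
where $T_{ij}=y\psi_i(I-yB)^{-1}e_{s_j}$. Since $\psi_i\1=0$, formula \eqref{eq:res} shows that $T$ has no pole except at $-1$. So $T$ is bounded on $K$. No walk of length less than $h$ leads from $v$ to $s_1$. Using $y(dI-B)=(I-yB)-(1-dy)I$ and \eqref{eq:res}, we get $T_{11}=-y^h/(1+y)$.

We will prescribe $Q_{ij}(1/d)=x_{ij}/d^N$ for integers $x_{ij}=o(d^N)$. Apply Lemma \ref{lm:free} with $\delta_1=r^h\delta/(2d)$, degree $N+h$ and $\xi=x_{11}/d^{N+h}$. By Cauchy's estimate, the integer polynomial $H-1-y$ is divisible by $y^h$. Put $Q_{11}=(H-1-y)/y^h$. It has degree at most $N$ and the prescribed value. Its modulus is at most $\delta/(2d)$ on $\D$, and it is bounded on $K$ independently of $N$ and $x_{11}$.

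If the other three entries of $Q$ have norm at most $\varepsilon<1$ on $K$, then
\[
\det(I-QT)=\frac{H(y)}{1+y}+O(\varepsilon)\quad\text{on }K,
\]
uniformly in $N$ and $x_{11}$. Since $|H|\ge C_1^{-1}$, we can fix $\varepsilon<\delta/(2d)$ so that this determinant has no zero on $K$. Next fix $J$ with $C_0\rho^J<\varepsilon/2$, and put $g=g_0^J$. By \eqref{eq:cong} and Lemma \ref{lm:round} with $Y=0$, such entries of degree at most $N$ exist for large $N$, provided that $g$ divides $x_{12}$, $x_{21}$ and $x_{22}$.

\emph{Step 2: the order.} Given a large $n$, let $N=\lfloor\frac23\log_dn\rfloor$. Let $t$ be the largest integer with $t\equiv1\pmod g$ and $\nu td^N\le n$. Then $t$ has order $n^{1/3}$, and $f=n-(\nu t+g)d^N$ is $O(d^N)$. Put
\[
\ell=td^N\1^\top+fe_v^\top+gd^Ne_{s_2}^\top .
\]
We have $\ell\1=n$, and the anchor entries of $\ell/d^N$ are the coprime integers $t$ and $t+g$. Since $\ell(dI-B)=f\psi_1+gd^N\psi_2$, the equation $\ell(B+P(1/d))=d\ell$ holds if
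\[
tx_{11}+(t+g)x_{21}=f,\quad tx_{12}+(t+g)x_{22}=gd^N.
\]
As $t$ is coprime to $g(t+g)$, there is an integer solution with $x_{21},x_{22}\in\{0,g,\ldots,(t-1)g\}$. The second equation then shows that $g$ divides $x_{12}$. All four numbers are $O(t+d^N/t)=o(d^N)$, as Step 1 requires.

By \eqref{eq:chi}, the only zero of $\chi$ in $K$ is a simple zero at $1/d$. The entries of $P$ have modulus at most $\delta$ on $\D$. Lemma \ref{lm:wire} therefore gives a $d$-regular graph with exactly $n$ vertices. The eigenvalue $d$ of its adjacency matrix is simple, and every other eigenvalue is zero or has its reciprocal outside $K$. Thus the graph fits $\Omega$.
\done

\section{Conclusion}

This paper has found the limiting optimal rate of continuous-time average consensus for every fixed budget of $\alpha\ge2$ arcs per agent. The limit is $\lfloor\alpha\rfloor$ for noninteger $\alpha$. For an integer $\alpha=d$, it is $d-c_d$ provided that $\hat n\to\infty$. Since $c_d<1$, the best large regular directed graphs are strictly faster than all large undirected regular graphs of the same degree. The advantage of directed graphs observed in \cite{LGL} therefore survives when the average must be computed.

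Several questions remain. We have not estimated how large $n$ must be in the construction, and the results concern asymptotic rates rather than transients. The optimum for orders with bounded $\hat n$, and the boundary case $R(\Omega_d)=1$, are not determined in general. Finally, for $n$ coprime to $d$, approaching the rate $d$ takes at least a constant times $\log n$ extra arcs and at most $o(n)$. The true order of this number is left open.

\end{document}
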